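# Social Learning with Partial Observations across Generations

Claude

*Autonomous unpublished manuscript*

Abstract— **We study Bayesian learning of a binary state by successive generations on a connected, undirected, locally finite network. Each agent acts once, after seeing one private signal and the actions just taken at the neighboring sites. With equally likely states and conditionally i.i.d. informative signals, we prove that asymptotic learning occurs if and only if the network is infinite or private beliefs are unbounded. On every infinite network, each site almost surely makes finitely many mistakes, and generation $t$ errs with probability $O(t^{-\delta/100})$, where $\delta$ is the total variation distance between the two signal distributions. On every network with $n$ sites, the lower limit of the error probability is $O((\log n)^{-\delta/200})$. Neither bound can be improved in form: for symmetric binary signals, with ties broken in favor of one's own signal, there are trees on which the error is at least a power of $1/t$, respectively $1/\log n$.**

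## I. Introduction

People who decide whether to adopt a technology or a treatment rarely know the history of that decision. They see what a few people nearby have recently done, add the little they know themselves, and are in turn observed by those who come next. Can such a society discover the right action when none of its members is ever well informed?

The classical answer is negative. Banerjee [3] and Bikhchandani et al. [5] show that agents who see all earlier actions may herd on a mistake. Smith and Sørensen [16] trace this failure to bounded private beliefs. Lobel et al. [13] remove the public history and let each agent see only her immediate predecessor. Beliefs then no longer form a martingale, but learning still occurs exactly when private beliefs are unbounded. Those authors ask whether observation within narrow communities helps or hinders learning, and how the topology of the network matters.

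For unbounded beliefs, Acemoglu et al. [1] show that the topology matters very little. For bounded beliefs, positive results about agents who act once have relied on special observation structures. These include fresh random samples from a continuum [4], suitably randomized links [1], [2], and networks built for the purpose [6], [17].

In this paper we place copies of the model of [13] at the sites of an arbitrary undirected graph. In each period a new agent appears at every site. She sees one private signal and the last action taken at each neighboring site. She is fully Bayesian and knows the graph, but she has no record of earlier play. The model of [13] is the graph with one site and a loop.

We obtain three main results. First, every infinite connected network learns, with any informative signal and in every equilibrium. The error decays polynomially in time, uniformly over networks, and the actions at each site converge almost surely. A finite network learns only with unbounded beliefs, so this characterizes asymptotic learning completely. Second, the long-run error of any connected community with $n$ sites is at most a power of $1/\log n$. Third, for symmetric binary signals and a standard tie-breaking rule, we construct trees on which the errors are as large as a power of $1/t$ or of $1/\log n$. If the signal is correct with probability at most $3/4$, the upper and lower exponents agree up to absolute constant factors. Thus a large community always aggregates information, but its topology decides whether the result is worth order $n$ signals or only order $\log\log n$. We also extend the learning result to finite decision problems that satisfy two nondegeneracy conditions.

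The positive results rest on a two-dimensional version of the information monotonicity of [13]. An agent who sees two others can beat their average accuracy by an amount proportional to the probability that they disagree. Distant agents act independently given the state, so they disagree about as often as they err. Their disagreement must show up between nearby agents somewhere on the path that joins them. Averaging over a triangle in space and time turns these local gains into a fixed proportional reduction in error. The equilibrium never has to be computed.

Two earlier papers are closest to ours, and we borrow an idea from each. Banerjee and Fudenberg [4] use the fact that mixed samples make private signals valuable. Their continuum of agents and random sampling remove the local correlations that a fixed network creates. Mossel et al. [14] prove learning on large undirected graphs by playing agreement against the near independence of distant agents. Their agents live forever, receive one signal each, remember everything and have nonatomic beliefs. Their proof uses compactness and gives no explicit rate.

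Other related models differ in what agents remember or reveal. In [10], agents accumulate signals and would learn even in isolation. In [8], agents on a line revise their choices without new signals. In [15], memoryless agents follow an updating rule that does not account for the history behind what they see. In [7], actions reveal beliefs. Sugano [17] and Chen [6] construct particular sequential networks in which learning with bounded beliefs holds along the entire sequence of agents. Our criterion, like that of [4], concerns late generations and is less demanding, but our conclusion holds on every infinite connected undirected network.

Section II sets up the model and Section III records what we need about signals. Section IV studies the evolution of ex ante error probabilities. Section V contains the convergence results and the slow networks.

## II. The Model

Let $G$ be a connected undirected graph, finite or infinite, whose vertices we call *sites*. Each site $v$ has a finite nonempty set of neighbors $N(v)$. Loops are allowed, so $v$ may belong to $N(v)$. Degrees need not be uniformly bounded. We write $B(v,\ell)$ for the set of sites within distance $\ell$ of $v$.

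The state $\theta\in\{0,1\}$ takes each value with probability $1/2$, and $P_\theta$ denotes probability given the state. There is one agent $(v,t)$ for each site $v$ and each generation $t=0,1,2,\dots$. Agent $a$ receives a signal $s_a$ and chooses $x_a\in\{0,1\}$. Her payoff is $1$ if $x_a=\theta$ and $0$ otherwise. Given $\theta$, the signals are independent with law $F_\theta$, where $F_0$ and $F_1$ are distinct and mutually absolutely continuous.

Generation $0$ observes no actions. For $t\ge1$, agent $(v,t)$ observes the vector $(x_{u,t-1})_{u\in N(v)}$. Agents know the graph, their site and their generation, and they may randomize privately. Define
$$e_a=P(x_a\ne\theta),\qquad d(a,b)=P(x_a\ne x_b).$$
The function $d$ satisfies the triangle inequality.

*Definition 1: (Equilibrium)* A strategy profile is an *equilibrium* if the strategy of each agent $a$ minimizes $e_a$ given the other strategies.

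Equilibria exist, since best responses can be chosen one generation at a time. Except in Section V-C, we fix an arbitrary one. The action $x_{v,t}$ is determined by the signals and randomizations of finitely many agents, all located in $B(v,t)$.

*Definition 2: (Asymptotic Learning)* There is *asymptotic learning* if $e_{v,t}\to0$ as $t\to\infty$ for every site $v$. The *long-run error* is $R=\liminf_{t\to\infty}e_{v,t}$.

Lemma 2 will show that $R$ does not depend on $v$.

## III. Private Beliefs

*Definition 3: (Unbounded Private Beliefs)* Private beliefs are *unbounded* if $dF_1/dF_0$ has essential infimum $0$ and essential supremum $\infty$.

Our upper bounds depend on the signals only through the total variation distance
$$\delta=F_1(S)-F_0(S)>0,\qquad S=\{dF_1/dF_0>1\}.$$
Every agent of generation $0$ satisfies
$$P_1(x_a=1)-P_0(x_a=1)=\delta,\qquad e_a=(1-\delta)/2. \tag{1}$$
The following guess removes any need for symmetry between the states.

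*Lemma 1:* Let $\kappa=\delta/4$. Using only her signal and a private randomization, an agent can form a guess that is correct with probability $1/2+\kappa$ in each state.

*Proof:* Let $z=(F_0(S)+F_1(S))/2$. After signal $s$, guess $1$ with probability $(1+\mathbf 1_S(s)-z)/2$. This number lies in $[0,1]$. Its mean is $1/2+\delta/4$ under $F_1$ and $1/2-\delta/4$ under $F_0$. ■

## IV. Evolution of the Process

We start from the familiar monotonicity property [1], [4], [13].

*Lemma 2:* If $c$ observes $a$, then $e_c\le e_a$. Consequently, every agent has error at most $(1-\delta)/2$, and
$$e_{v,t+k}\le e_{u,t}\quad\text{whenever a walk of length $k$ joins $u$ to $v$.} \tag{2}$$
In particular, $e_{v,t+2}\le e_{v,t}$, and $R$ is the infimum of $e_a$ over all agents. If $G$ is not bipartite, then $e_{v,t}\to R$.

*Proof:* Agent $c$ can copy $a$. Iterating gives (2), and (1) gives the bound $(1-\delta)/2$. Any two sites are joined by arbitrarily long walks, and by walks of every large length if $G$ is not bipartite. This gives the remaining claims. ■

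*Lemma 3:* If $c$ observes $a$ and $b$, then
$$e_c\le\tfrac12(e_a+e_b)-\kappa\,d(a,b). \tag{3}$$
Moreover, for every $\lambda\in[0,1]$,
$$e_c\le\lambda e_a+(1-\lambda)e_b-2\kappa\lambda(1-\lambda)\,d(a,b). \tag{4}$$

*Proof:* Agent $c$ can copy $a$ and $b$ when they agree and use the guess of Lemma 1 otherwise. Her signal is independent of $(x_a,x_b)$ given $\theta$, so this rule errs with probability
$$P(x_a=x_b\ne\theta)+(\tfrac12-\kappa)\,d(a,b).$$
Since $e_a+e_b=2P(x_a=x_b\ne\theta)+d(a,b)$, we obtain (3). For $\lambda\le1/2$, add $2\lambda$ times (3) to $1-2\lambda$ times the inequality $e_c\le e_b$, and use $\lambda\ge\lambda(1-\lambda)$. This gives (4). The case $\lambda\ge1/2$ is symmetric. ■

An agent who is nearly indifferent can depart from a predecessor at almost no gain. The next lemma controls such departures. It is needed only for almost sure convergence.

*Lemma 4:* If $c$ observes $a$, and $c'\ne c$ belongs to the same generation as $c$, then
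$$\delta\,d(a,c)\le4(e_a-e_c)+2\,d(c,c').$$

*Proof:* Fix a vector $h$ of actions that $c$ observes with positive probability. Suppose that $x_a=0$ in $h$; the other case is symmetric. Let $w_i$ be the joint probability of state $i$ and observation $h$. Let $\pi_i$ be the probability that $x_c=1$ given state $i$ and $h$. The contributions of $h$ to $d(a,c)$ and to $e_a-e_c$ are, respectively,
$$f=w_0\pi_0+w_1\pi_1,\qquad g=w_1\pi_1-w_0\pi_0 .$$
Given the state and all earlier actions, $x_c$ and $x_{c'}$ are independent. Hence $h$ contributes at least $z=w_0\min\{\pi_0,1-\pi_0\}$ to $d(c,c')$.

At $h$, agent $c$ does at least as well as by copying $a$ or by using Lemma 1. Therefore
$$g\ge0,\qquad g\ge\kappa(w_0+w_1)-\tfrac12(w_0-w_1).$$
If $\pi_0\le1/2$, then $f=g+2z$. If $\pi_0>1/2$, then $g\ge0$ gives $w_1\ge w_0\pi_0$, so $w_0-w_1\le z$ and $\delta(w_0+w_1)\le4g+2z$. In both cases $\delta f\le4g+2z$. Sum over $h$. ■

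*Definition 4: (Triangle)* A *triangle of height $T$* is a family of agents $a(i,t)$, with $0\le t\le T$ and $0\le i\le T-t$, such that:

1. $a(i,t+1)$ observes $a(i,t)$ and $a(i+1,t)$;
2. the actions of $a(i,t)$ and $a(j,t)$ are independent given $\theta$ whenever $|i-j|>t$.

The agents $a(\cdot,t)$ form *row $t$*, and $a(0,T)$ is the *apex*.

Each agent in row $t$ is herself the apex of a triangle of height $t$.

*Lemma 5:* If $v_0,\dots,v_{2T}$ is a shortest path in $G$, then $(v_T,T)$ is the apex of a triangle of height $T$.

*Proof:* Put $a(i,t)=(v_{2i+t},t)$. The first property is immediate. If $|i-j|>t$, the sites of $a(i,t)$ and $a(j,t)$ are more than $2t$ apart. The balls of radius $t$ around them are then disjoint, which gives the second property. ■

Given a triangle, let $M_t$ be the average error in row $t$. Let $D_t$ be the average of $d(a,b)$ over all ordered pairs in row $t$, including those with $a=b$.

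*Lemma 6:* In a triangle of height $T$, for $0\le t<T$,
$$M_{t+1}\le M_t-\frac{\kappa D_t}{T-t}.$$

*Proof:* Write $L=T-t$ and $a_i=a(i,t)$ for $0\le i\le L$. Apply (4) to $a(i,t+1)$ with weight $\lambda_i=(L-i)/(L+1)$ on $a_i$, and sum over $0\le i<L$. Each $e_{a_j}$ receives total weight $(L-j)/(L+1)+j/(L+1)=L/(L+1)$. Thus
$$LM_{t+1}\le LM_t-\frac{2\kappa}{(L+1)^2}\sum_{i=0}^{L-1}(i+1)(L-i)\,d(a_i,a_{i+1}).$$
Exactly $(i+1)(L-i)$ pairs $(j,k)$ satisfy $0\le j\le i<k\le L$. By the triangle inequality, the last sum is therefore at least $\sum_{j<k}d(a_j,a_k)=(L+1)^2D_t/2$. ■

From now on, $C$ denotes a constant that depends only on $\delta$ and may change between occurrences.

*Lemma 7:* The apex of a triangle of height $T$ has error at most $C(T+1)^{-\delta/100}$.

*Proof:* Let $E_t$ be the largest error in row $t$. It is nonincreasing in $t$ by Lemma 2. We claim that
$$E_{10t}\le E_t\exp\!\big(-\delta(1-2E_t)/40\big)\qquad\text{for }1\le t\le T/10. \tag{5}$$

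Take an agent in row $10t$, and consider the triangle of height $10t$ of which she is the apex. Let $t\le s<2t$. Row $s$ of this triangle has more than $8t$ members. Each of them is conditionally independent of all but at most $2s+1<4t$ members, and hence of at least half of the row.

Let $a,b$ be a conditionally independent pair in this row. Their error probabilities $\alpha,\beta$ in a given state are at most $2E_t$. In that state they disagree with probability
$$\alpha(1-\beta)+\beta(1-\alpha)\ge(1-2E_t)(\alpha+\beta).$$
Hence $d(a,b)\ge(1-2E_t)(e_a+e_b)$. Summing over these pairs gives $D_s\ge(1-2E_t)M_s$. By Lemma 6,
$$M_{s+1}\le\Big(1-\frac{\kappa(1-2E_t)}{10t}\Big)M_s .$$
Apply this for $s=t,\dots,2t-1$. Since $M_t\le E_t$ and $M_{10t}\le M_{2t}$, we obtain (5).

We always have $1-2E_t\ge\delta$. By (5), there is therefore a $k_0$, depending only on $\delta$, such that $E_{10^k}\le1/100$ whenever $k\ge k_0$ and $10^k\le T$. From then on, each tenfold increase in $t$ multiplies $E_t$ by at most $\exp(-0.98\,\delta/40)\le10^{-\delta/100}$. The bound follows. ■

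## V. Convergence Analysis

Our central estimate holds uniformly over networks, sites and equilibria.

*Proposition 1:* Suppose $G$ has at least two sites. For every site $v$ and every $t\ge1$,
$$P(x_{v,t}\ne\theta)\le C\,\min\{t,\operatorname{diam}G\}^{-\delta/100}.$$

*Proof:* Let $\ell=\min\{t,\lceil\operatorname{diam}G/2\rceil\}$. There is a shortest path $v=v_0,\dots,v_\ell$. Put $T=\lfloor(\ell-1)/2\rfloor$, so that $2T+1\le\ell$. By Lemma 5, both $(v_T,T)$ and $(v_{T+1},T)$ are apexes of triangles of height $T$. By Lemma 7 and (2), both $e_{v,2T}$ and $e_{v,2T+1}$ are at most $C(T+1)^{-\delta/100}$. Since $t\ge2T+1$, Lemma 2 gives the same bound for $e_{v,t}$. Finally, $T+1\ge\min\{t,\operatorname{diam}G\}/4$. ■

### A. Asymptotic Learning

*Proposition 2:* Asymptotic learning occurs if and only if $G$ is infinite or private beliefs are unbounded. If neither holds, then $R>0$.

*Proof:* An infinite, connected, locally finite graph has infinite diameter, so it learns by Proposition 1. Two cases remain.

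Step 1: Suppose beliefs are unbounded. We use the improvement argument of [1], [13]. Fix $u\in N(v)$ and $\tau\in\{0,1\}$, and consider the agents $(v,\tau),(u,\tau+1),(v,\tau+2),\dots$. Each observes the previous one, so their errors decrease to some $\varepsilon$.

Suppose $\varepsilon>0$. In one of the states, say state $1$, infinitely many of these agents err with probability at least $\varepsilon$. The set $S'=\{dF_1/dF_0\ge2/\varepsilon\}$ has $F_1(S')>0$. The successor of such an agent can choose $1$ when her signal is in $S'$ and copy otherwise. This lowers the error by at least
$$\tfrac12\big(\varepsilon F_1(S')-F_0(S')\big)\ge\varepsilon F_1(S')/4 .$$
Such a decrease cannot occur infinitely often. Hence $\varepsilon=0$.

Step 2: Suppose $G$ is finite and beliefs are not unbounded. Exchanging the states if necessary, assume that $dF_1/dF_0$ is bounded away from zero. Suppose $R=0$. By Lemma 2, there are $v$ and $\tau$ such that $e_{v,t}\to0$ along $t\equiv\tau\pmod2$.

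Let $V_t$ be the set of sites joined to $v$ by a walk whose length has the parity of $t-\tau$. Then $\max_{u\in V_t}e_{u,t}\to0$ by (2), and $N(u)\subseteq V_t$ for $u\in V_{t+1}$. For such $u$, the probability that $(u,t+1)$ observes only ones tends to $1$ in state $1$ and to $0$ in state $0$. For large $t$, this observation therefore makes her choose $1$ whatever her signal.

Let $H_t$ be the event that $x_{u,t}=1$ for all $u\in V_t$. For large $t_0$ we have $P_1(H_{t_0})>0$, and $H_{t_0}\subseteq H_t$ almost surely for all $t\ge t_0$. The event $H_{t_0}$ involves finitely many signals, so $P_0(H_{t_0})>0$ as well. Thus $e_{u,t}\ge P_0(H_{t_0})/2$ for all $t\ge t_0$ and $u\in V_t$, a contradiction. ■

The bound of Proposition 1 is not summable in $t$. Nevertheless, mistakes eventually stop at every site.

*Proposition 3:* If $G$ is infinite, then almost surely every site $v$ has $x_{v,t}=\theta$ for all sufficiently large $t$.

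*Proof:* For adjacent sites $u$ and $v$, Lemma 2 gives
$$\sum_{t\ge0}(e_{u,t}-e_{v,t+1})\le\sum_{t\ge0}(e_{u,t}-e_{u,t+2})\le1. \tag{6}$$
Fix $v$, a site $v'$ at distance two from $v$, and a common neighbor $u$. Applying (3) to the agents at $u$ and using (6), we get $\sum_t d((v,t),(v',t))\le4/\delta$. Lemma 4 and (6) then give
$$\sum_{t\ge0}P(x_{v,t+1}\ne x_{w,t})\le12/\delta^2\qquad\text{for every }w\in N(v).$$
This holds for every $v$, so it also holds with $v$ and $w$ exchanged. By the Borel–Cantelli lemma, almost surely $x_{v,t+2}=x_{w,t+1}=x_{v,t}$ for all large $t$. The actions at $v$ thus converge along even and along odd generations. Both limits equal $\theta$ by Proposition 1. ■

*Remark:* Lemma 7 uses only Definition 4, so it also applies when agents move one at a time. Let agent $n$ observe those of $n-K$ and $n-K-1$ that exist. Then $a(i,t)=1+i+t(K+1)$ is a triangle of height $K-1$. Since $K$ and $K+1$ are coprime, every late agent is linked to its apex by a chain of observations. Late errors are therefore at most $CK^{-\delta/100}$. In contrast, with bounded beliefs, observing the $K$ most recent actions leaves an error bounded below uniformly in $K$ [6].

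### B. Learning in Finite Communities

*Proposition 4:* If $G$ has $n\ge2$ sites, then $R\le C(\ln n)^{-\delta/200}$.

*Proof:* Suppose some site $v$ has $\Delta\ge\ln n$ neighbors. Agent $(v,1)$ sees $\Delta$ conditionally independent actions. By (1), the means of their sum in the two states differ by $\delta\Delta$. She can compare the sum with the midpoint of these means. By Hoeffding's inequality [9], this gives $R\le\exp(-\delta^2\Delta/2)\le n^{-\delta^2/2}$, which suffices.

Otherwise $n\le(1+\ln n)^{\operatorname{diam}G}$. Since $\ln(1+z)\le\sqrt z$, we get $\operatorname{diam}G\ge\sqrt{\ln n}$. Now apply Proposition 1. ■

The first part of this proof shows that the complete graph has an error exponentially small in $n$. We show next that the logarithm is nonetheless unavoidable in general.

### C. Slow Learning under Symmetry

*Assumption 1: (Symmetry)* Signals lie in $\{0,1\}$ and equal the state with probability $p\in(1/2,1)$ in each state. An indifferent agent follows her signal.

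This assumption determines the equilibrium and is in force throughout this subsection. Write $q=1-p$ and $r=p/q$.

We build a tree that contains well-informed sites, called hubs, of different ranks. The opinion of each hub spreads outward and erases every opinion of lower rank. We arrange that no agent ever sees the opinions of two hubs of equal rank, or of three hubs. As a result, the opinions of different hubs are never combined. The ranks are a variant of the ruler sequence, which underlies ordered colorings of paths [12].

Fix $K\ge1$. Give each index $0\le i<4^K$ a *rank* $\rho(i)$ by setting $\rho(0)=3K$ and
$$\rho\big(4^k(4l+c)\big)=3k+3-c,\qquad k,l\ge0,\quad c\in\{1,2,3\}.$$
The *hub depth* of index $i$, which has rank $\rho(i)$, is
$$y_i=50i+o_{i\bmod5},\qquad(o_0,\dots,o_4)=(2,4,8,10,20).$$
The *branch depths* are $b_j=50j+24$, where $j$ ranges over the $2^K$ indices whose base-4 digits all lie in $\{0,1\}$. All hub and branch depths are even.

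*Lemma 8:* These depths have the following properties.

(a) Between two hub depths of equal rank there is one of higher rank.

(b) If $b_j<y_i$, then the open interval $(2b_j-y_i,\,y_i)$ contains a hub depth that outranks $y_i$.

(c) If two distinct hub depths both outrank all hub depths strictly between them, then their midpoint is neither a hub depth nor a branch depth.

*Proof:* (a) Indices of equal rank share $k$ and $c$. A multiple of $4^{k+1}$ lies between them, and it has higher rank.

(b) We have $j<i$. Write $i=4^k(4l+c)$ and put $i'=i-4^k$, so that $\rho(i')>\rho(i)$. The last $k$ digits of $j$ contribute at most $(4^k-1)/3$ to $j$. The other digits contribute a multiple of $4^k$ smaller than $i$. Thus $j\le i'+(4^k-1)/3$, which gives $2j-i\le i'-1$. Hence
$$2b_j-y_i\le50(i'-1)+48<y_{i'}<y_i .$$

(c) Let the indices be $i<i'$, and let $4^k$ be the largest power of $4$ dividing both. One of them has rank at most $3k+2$, so no multiple of $4^{k+1}$ lies strictly between them. Hence $(i'-i)/4^k\in\{1,2,3\}$, and $i\not\equiv i'\pmod5$. Modulo $25$, the midpoint is therefore the average of two distinct offsets, which is one of $3,5,6,7,9,11,12,14,15$. Hub and branch depths are congruent to $2,4,8,10,20$ or $24$. ■

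The *skeleton* is a rooted tree with depths $0,\dots,50\cdot4^K$. Sites at a branch depth have two children. All other sites above the bottom have one child. A *hub* is a skeleton site at a hub depth, and it has the rank of that depth. Distinct hubs are more than four steps apart.

The tree $G_K$ is obtained by attaching $m_0+m_1\rho$ *pendant* sites, each of degree one, to every hub of rank $\rho$. The even integers $m_0$ and $m_1$ are chosen below and depend only on $p$. The tree has no loops and at least $2^{2^K}$ sites. Every site is within distance $60$ of a hub.

*Lemma 9:* (a) A ball in $G_K$ that contains a hub contains a unique hub of highest rank. We call this hub its *leader*.

(b) Let $v$ have at least three neighbors, and let $\ell\ge2$ be even. For all but at most one $u\in N(v)$, the ball $B(u,\ell-1)$ has the same leader as $B(v,\ell-2)$. Here two balls without hubs count as having the same leader.

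*Proof:* (a) The depths of the skeleton sites in a ball form an interval. By Lemma 8(a), two distinct hubs of highest rank must therefore have the same depth $y$. Their last common ancestor $w$ lies at a branch depth $b<y$. The path from the center of the ball to one of the two hubs passes through $w$, so the ball contains $B(w,y-b)$. It thus contains skeleton sites of every nonnegative depth in $[2b-y,y]$. By Lemma 8(b), one of them is a hub of higher rank, a contradiction.

(b) The site $v$ is a skeleton site at a hub or branch depth $y$. For each neighbor $u$,
$$B(v,\ell-2)\subseteq B(u,\ell-1)\subseteq B(v,\ell).$$
Since hub depths are even, $B(v,\ell-2)$ contains a hub at every hub depth in the open interval $I=(y-\ell,y+\ell)$. If the leader of $B(u,\ell-1)$ has its depth in $I$, then by (a) it is also the leader of $B(v,\ell-2)$.

Call $u$ exceptional if the two leaders differ. The leader of $B(u,\ell-1)$ then outranks every hub depth in $I$. Either it has depth $y-\ell$ and $u$ is the parent of $v$, or it has depth $y+\ell$ and $u$ is a skeleton child of $v$. By Lemma 8(c), these two cases cannot both occur. By Lemma 8(b), the second case cannot occur if $v$ has two skeleton children. So at most one neighbor is exceptional. ■

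For $\tau\in\{1,2\}$, let *class $\tau$* consist of the agents $(v,t)$ with $\operatorname{depth}(v)+t\equiv\tau\pmod2$, where depth is distance from the root. Agents observe only members of their own class. In class $\tau$, call $(h,\tau)$ the *founder* of the hub $h$, and write $X_h$ for her action.

*Lemma 10:* In each class, the actions $X_h$ are independent given $\theta$. If $h$ has $m$ pendant sites, then $X_h$ is wrong with the same probability $\varepsilon_\tau(m)$ in both states, and this probability depends only on $\tau$, $m$ and $p$. As $m\to\infty$ through even values,
$$\varepsilon_\tau(m)\to0,\qquad\frac{\varepsilon_\tau(m)}{\varepsilon_\tau(m+2)}\to\frac1{4pq}.$$

*Proof:* The action $X_h$ depends only on signals in $B(h,2)$, and these balls are disjoint. The two error probabilities are equal by symmetry.

The pendant agents whom the founder observes follow their own signals. This is clear for $\tau=1$. For $\tau=2$, each of them sees only $x_{h,0}=s_{h,0}$, so she either agrees with it or is indifferent.

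The founder therefore knows $m$ signals. She also knows a vector $Y$ made up of her own signal and the actions at her two skeleton neighbors. Both of these neighbors have degree two. Given $\theta$, the vector $Y$ is thus independent of the $m$ signals, and its law does not depend on $h$, $m$ or $K$.

Let $Z_m$ be the number of ones minus the number of zeros among the $m$ signals. Their likelihood ratio is $r^{Z_m}$. Given $Y=y$, the founder chooses $1$ exactly when $Z_m\ge k_y$, for an integer $k_y$ that does not depend on $m$. For even $m$,
$$\varepsilon_\tau(m)=(pq)^{m/2}\sum_yP_0(Y=y)\sum_{j\ge k_y/2}\binom m{m/2+j}r^{-j}.$$
The ratio $\binom m{m/2+j}/\binom m{m/2}$ is at most $1$ and tends to $1$ for each $j$. By dominated convergence, $\varepsilon_\tau(m)$ is asymptotic to a positive constant times $\binom m{m/2}(pq)^{m/2}$. Both limits follow. ■

Since $1<1/(4pq)<r$, we can choose an even $m_1$ with $r<(4pq)^{-m_1/2}<r^2$. Put $J=3^{63}$. By Lemma 10, we can then choose an even $m_0$ such that, for both classes and all even $m\ge m_0$,
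$$r<\frac{\varepsilon_\tau(m)}{\varepsilon_\tau(m+m_1)}<r^2,\qquad(1+r)\,\varepsilon_\tau(m)<q^J. \tag{7}$$

Call an agent $(v,t)$ of class $\tau$ *informed* if $t\ge\tau$ and $B(v,t-\tau)$ contains a hub. Her *leader* is the leader of that ball. Anyone who observes an informed agent is informed.

*Lemma 11:* Every informed agent chooses $X_h$, where $h$ is her leader.

*Proof:* Fix the class and argue by induction on $t$. The informed agents with $t=\tau$ are the founders. Let $(v,t)$ be informed, with $t>\tau$ and leader $h$.

The balls $B(u,t-1-\tau)$, for $u\in N(v)$, together contain the same hubs as $B(v,t-\tau)$. Indeed, only $v$ could be missed, and only when $t-\tau=1$; but then $v$ has odd depth and is not a hub. So some observed agent has leader $h$, and any other observed leader has lower rank.

The observed agents fall into at most two groups according to their leaders, where the uninformed count as one group. This is trivial if $v$ has at most two neighbors. Otherwise $t-\tau$ is even, and Lemma 9(b) applies with $\ell=t-\tau$. By the induction hypothesis, there are two cases.

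Case 1: All observed agents are informed. Then the agent sees either $X_h$ alone, or $X_h$ and $X_{h'}$ for one hub $h'$ of lower rank. Let $\varepsilon$ and $\varepsilon'$ be the corresponding error probabilities. By Lemma 10 and (7), the likelihood ratio in favor of the state named by $X_h$ is at least
$$\frac{1-\varepsilon}{\varepsilon}>r\qquad\text{or}\qquad\frac{1-\varepsilon}{\varepsilon}\cdot\frac{\varepsilon'}{1-\varepsilon'}>r,$$
respectively. Her signal cannot overturn this.

Case 2: The agent sees $X_h$ and the actions of some uninformed agents. Pendant agents of this class in generation $t-1\ge\tau$ are informed, so these uninformed agents are on the skeleton. There are at most three of them, and their generation is at most $61$.

An uninformed agent at a hub belongs to generation $0$. Any other uninformed skeleton agent observes at most three agents, all uninformed and on the skeleton. The uninformed actions that our agent sees are therefore determined by at most $J$ signals.

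Any feasible value $z$ of these actions thus has probability at least $q^J$ in each state. With $\varepsilon$ the error probability of $X_h$, (7) gives
$$P_1(X_h=1,z)\ge q^J-\varepsilon>r\varepsilon\ge rP_0(X_h=1,z).$$
So she chooses $1$ when $X_h=1$, whatever her signal. The case $X_h=0$ is symmetric. ■

*Proposition 5:* Let Assumption 1 hold and put $\gamma=3\log_2r$. There is a constant $c>0$, depending only on $p$, with the following properties.

(a) For infinitely many $n$, there is a tree with $n$ sites on which every agent errs with probability at least $c(\log_2n)^{-2\gamma}$.

(b) For every $t\ge1$, there is an infinite tree with a site $v$ such that $e_{v,t}\ge c\,t^{-\gamma}$.

*Proof:* The tree $G_K$ has a single hub of rank $3K$, and it is the leader of all late agents. By Lemma 11 and (7),
$$R=\min_\tau\varepsilon_\tau(m_0+3Km_1)\ge c_0\,r^{-6K},\qquad c_0=\min_\tau\varepsilon_\tau(m_0).$$
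By Lemma 2, this bounds the error of every agent from below. Since $r^{-6K}=(2^K)^{-2\gamma}$ and $2^K\le\log_2n$, part (a) follows.

For (b), choose $K\ge1$ with $t\le4^K\le4t$, and attach an infinite path to a bottom site of $G_K$. No neighborhood within distance $t$ of the root changes. The error at the root in generation $t$ is therefore unchanged, and it is at least $c_0(4^K)^{-\gamma}\ge c_0(4t)^{-\gamma}$. Take $c=c_04^{-\gamma}$. ■

Here $\delta=2p-1$ and $r=(1+\delta)/(1-\delta)$, so $\gamma\le10\delta$ when $p\le3/4$. In that range, the worst-case exponent in time lies between $\delta/100$ and $10\delta$. The worst-case exponent in $\log n$ lies between $\delta/200$ and $20\delta$.

### D. Learning with General Payoffs

Now let the state range over a finite set $\Theta$, with a full-support prior $\mu$. Agents choose from a finite set of at least two actions and have a common payoff $U(x,\theta)$. The laws $F_\theta$ remain mutually absolutely continuous. Adapting a term from [11], call an action *stationary* at a belief if an agent who starts from that belief finds it optimal after almost every signal.

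*Assumption 2:* (a) At each belief, at most one action is stationary. (b) For each nonempty $S\subseteq\Theta$, an action that is stationary at $\mu(\cdot\mid S)$ is optimal in every state of $S$.

For sequential networks with expanding observations, Kartik et al. [11] show that learning from all priors requires a condition like (b) at every belief. Here (b) concerns only finitely many beliefs, and it is compatible with bounded signals.

For example, Assumption 2 holds when agents guess one of several equally likely states and the laws $F_\theta$ are pairwise distinct. Two guesses that are stationary at the same belief would have proportional signal laws. A guess that is stationary at the uniform belief on $S$ would have a signal density at least as large as that of every state in $S$. In both cases the laws involved would coincide.

*Proposition 6:* Let Assumption 2 hold and let $G$ be infinite. In every equilibrium, the probability that $x_{v,t}$ is optimal in the true state tends to $1$ as $t\to\infty$, uniformly in $v$.

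*Proof:* Let $e_a$ now denote the expected regret of agent $a$, and keep $d(a,b)=P(x_a\ne x_b)$. Let $U(x,\nu)$ be the expected payoff of $x$ at belief $\nu$. Let $W(\nu)$ be the expected payoff from the best use of one signal, starting from $\nu$. The function $W$ is continuous, and $W(\nu)\ge U(x,\nu)$ with equality exactly when $x$ is stationary at $\nu$. By Assumption 2(a) and compactness,
$$\kappa:=\min_{\nu,\;x\ne x'}\Big[W(\nu)-\tfrac12\big(U(x,\nu)+U(x',\nu)\big)\Big]>0.$$
An agent can copy two predecessors who agree and use her signal optimally when they disagree. This gives (3) with the new $\kappa$. Inequality (2) also remains valid, and hence so do (4) and Lemma 6.

Let $E_t$ now be the supremum of the regrets of apexes of triangles of height $t$. It decreases to a limit $E$. By the path argument of Proposition 1, it suffices to show that $E=0$.

For each $t$, choose a triangle of height $10t$ whose apex has regret at least $E-1/t$. All regrets in its rows $t,\dots,10t$ lie in $[E-1/t,E_t]$, an interval of length $\eta_t\to0$. By Lemma 6, some row $s$ with $t\le s<2t$ has $D_s\le10\eta_t/\kappa$. At least half of the ordered pairs in that row are conditionally independent. So one such pair $a_t,b_t$ has $d(a_t,b_t)\le20\eta_t/\kappa$.

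Independence gives $\max_xP_\theta(x_{a_t}=x)\ge P_\theta(x_{a_t}=x_{b_t})\to1$ in every state. Along a subsequence, $P(x_{a_t}=g(\theta))\to1$ for some map $g$ from states to actions. The rule $g$ has regret $E$. Put $S_x=g^{-1}(x)$.

Some agent in row $s+1$ observes $a_t$, and her payoff exceeds that of $a_t$ by at most $\eta_t$. She can respond optimally to $x_{a_t}$ and her own signal. Passing to the limit,
$$\sum_{x:\,S_x\ne\emptyset}\mu(S_x)\Big[W\big(\mu(\cdot\mid S_x)\big)-U\big(x,\mu(\cdot\mid S_x)\big)\Big]\le0 .$$
Every term is nonnegative, so each such $x$ is stationary at $\mu(\cdot\mid S_x)$. By Assumption 2(b), $g$ is optimal in every state. Hence $E=0$. ■

## VI. Conclusions

A single line of agents with bounded beliefs cannot learn the state. We have shown that infinitely many such lines, linked by any connected, undirected, locally finite network, always do. No agent needs a long memory, a large sample or a strong signal. A finite community approaches the truth as it grows, although on some trees its error falls only as a power of $1/\log n$.

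Our slow networks have no loops, and we do not know whether the worst case improves when every agent also sees the previous action at her own site. The exact worst-case exponents are also open, as is the case in which agents do not know the network.

## REFERENCES

[1] Acemoglu D., Dahleh M., Lobel I., and Ozdaglar A., "Bayesian Learning in Social Networks," *Review of Economic Studies*, vol. 78, pp. 1201-1236, 2011.

[2] Arieli I. and Mueller-Frank M., "Multidimensional Social Learning," *Review of Economic Studies*, vol. 86, pp. 913-940, 2019.

[3] Banerjee A., "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, vol. 107, pp. 797-817, 1992.

[4] Banerjee A. and Fudenberg D., "Word-of-mouth Learning," *Games and Economic Behavior*, vol. 46, pp. 1-22, 2004.

[5] Bikhchandani S., Hirshleifer D., and Welch I., "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, vol. 100, pp. 992-1026, 1992.

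[6] Chen X., "Comment on 'Bayesian Learning in Social Networks': Social Learning with Bounded Beliefs," arXiv:2612.33492, 2026.

[7] Dasaratha K. and He K., "Aggregative Efficiency of Bayesian Learning in Networks," arXiv:1911.10116, 2019.

[8] Guarino A. and Ianni A., "Social Learning with Local Interactions," University of Southampton Discussion Paper 1011, 2010.

[9] Hoeffding W., "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, vol. 58, pp. 13-30, 1963.

[10] Huang W., Strack P., and Tamuz O., "Learning in Repeated Interactions on Networks," *Econometrica*, vol. 92, pp. 1-27, 2024.

[11] Kartik N., Lee S., Liu T., and Rappoport D., "Beyond Unbounded Beliefs: How Preferences and Information Interplay in Social Learning," *Econometrica*, vol. 92, 2024.

[12] Katchalski M., McCuaig W., and Seager S., "Ordered Colourings," *Discrete Mathematics*, vol. 142, pp. 141-154, 1995.

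[13] Lobel I., Acemoglu D., Dahleh M., and Ozdaglar A., "Social Learning with Partial Observations," manuscript, Massachusetts Institute of Technology.

[14] Mossel E., Sly A., and Tamuz O., "Asymptotic Learning on Bayesian Social Networks," *Probability Theory and Related Fields*, vol. 158, pp. 127-157, 2014.

[15] Rahimian M. A. and Jadbabaie A., "Bayesian Learning without Recall," arXiv:1601.06103, 2016.

[16] Smith L. and Sørensen P., "Pathological Outcomes of Observational Learning," *Econometrica*, vol. 68, pp. 371-398, 2000.

[17] Sugano T., "Social Learning on Deterministic Networks," arXiv:2612.21919, 2026.
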